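\documentclass{llncs}
\usepackage{amsmath,amssymb}
\begin{document}
\pagestyle{headings}

\title{A short proof that a 3-player age-based protocol prevents persistence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider selfish users who share a multiple access channel and learn
only the outcomes of their own transmissions. Christodoulou, Gairing,
Nikoletseas, Raptopoulos and Spirakis (SAGT 2017) gave an age-based
protocol for 3 players with the following property. If two players follow
it, then the third is better off following it than using any deadline
protocol, that is, one that transmits in every slot from some fixed time on.

We give a short, self-contained proof of their theorem. It replaces their
recurrences and comparison lemma by one use of Markov's inequality and one
geometric series. It also lowers their bound on the expected latency of the
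protocol from 2759 to 56. The same proof gives a protocol with this property
for every number $n\ge 3$ of players, with a parameter that depends on $n$
and an expected latency that is finite but at least exponential in $n$.
\end{abstract}

\section{Introduction}

In \emph{contention resolution}, several users each want to deliver a packet
over a shared channel that has no central scheduler. Time is slotted, and a
packet gets through only if no other packet is sent in the same slot. A
protocol must therefore ask users to stay quiet now and then, and a selfish
user may refuse. Fiat, Mansour and Nadav~\cite{FMN} modeled this as a game in
which every player minimizes her own expected latency, and they designed an
efficient equilibrium protocol. Christodoulou, Ligett and Pyrga~\cite{CLP}
studied the game with transmission costs. In both works, all players hear
feedback after every slot.

Less can be achieved by \emph{acknowledgment-based} protocols, where a player
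learns only whether her own attempts succeed. Such a protocol is
\emph{age-based} if its transmission probability depends on the time alone.
Christodoulou, Gairing, Nikoletseas, Raptopoulos and Spirakis~\cite{ESA}
proved that, for two or more players, no common age-based protocol with
finite expected latency is in equilibrium. They then showed in~\cite{SAGT}
that, for 3 players, such a protocol can still deter the most obvious
deviation, which is to transmit in every slot. It can even deter every
\emph{deadline protocol}, which transmits in every slot from some fixed time
on. This last result is our subject.

\subsection{Our Contribution}

For $c>1$ and $0<p<1$, the protocol ${\cal P}(c,p)$ of~\cite{SAGT} transmits
with probability $p$ in the slots
\[
s_k=\sum_{j=0}^{k}\lfloor 2c^j\rfloor,\qquad k=0,1,2,\ldots,
\]
and with probability 1 in all other slots. We give a new proof of the main
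theorem of~\cite{SAGT}, with the constant 56 in place of the bound 2759
obtained there.

\begin{theorem}\label{thm:main}
In the game with 3 players, let two players follow ${\cal P}(1.1,0.75)$. The
expected latency of the remaining player is less than $56$ if she also
follows ${\cal P}(1.1,0.75)$, and it is infinite if she follows any deadline
protocol. Hence she strictly prefers ${\cal P}(1.1,0.75)$ to every deadline
protocol.
\end{theorem}

The proof in~\cite{SAGT} tracks the expected \emph{remaining} latency after
each slot $s_k$. As this depends on $k$, it satisfies an infinite system of
recurrences. There is one system for a player who always transmits, and there
are two more for two and for three obedient players, the lone player being
handled by a series. Each system is unrolled to a suitable depth and then
closed with a lemma that compares the gaps $\lfloor 2c^k\rfloor$ at different
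times. A further argument reduces arbitrary deadlines to deadline~1.

We need none of these steps. We count time by the index $k$, for which the
success probabilities do not change with time, and convert to real time only
once, using that $s_k$ has order $c^k$. For obedient players we bound the
time at which \emph{everybody} has finished. Its index is a sum of
independent geometric variables, so the exponential factors into a product.
For a player with a deadline we exhibit one event on which all slots before
$s_k$ are collisions, whatever she does before her deadline.

The protocol and the critical values of its parameters are due
to~\cite{SAGT}. The closest antecedent of our argument is Remark~1 there,
which explains the result for a player who always transmits by writing her
latency as $s_Z$, with $Z+1$ geometric. The proofs in~\cite{SAGT} do not use
this representation. Splitting a process into independent geometric phases is
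the textbook treatment of the coupon collector's problem (see
e.g.~\cite{MR}), and the divergence is that of the St.~Petersburg game.

Our proofs are no longer for $n$ players than for three, so we write them for
all $n\ge3$. The authors of~\cite{SAGT} expected an extension beyond three
players, though probably not to large $n$. Corollary~\ref{cor:n} gives one
for every $n\ge3$, with $c$ depending on $n$ and with finite, but at least
exponential, expected latency.

\subsection{Other Related Work}

Randomized channel access goes back to ALOHA~\cite{Abr,Rob}. For users who
are not strategic, recent work includes latency bounds with and without a
global clock~\cite{Cai} and the instability of backoff protocols~\cite{GL}.
For strategic users, equilibria have been studied with several
channels~\cite{CMS} and with participants chosen by an
adversary~\cite{CCKK}. We know of no earlier proof of the theorem
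of~\cite{SAGT} other than the original one.

\section{Model}

We use the model of~\cite{ESA,SAGT}.

\smallskip\noindent\textbf{Game Structure.}
There are $n$ players with one packet each, and slots $t=1,2,\ldots$. A player
is \emph{pending} until her packet is delivered. In each slot, each pending
player transmits or stays quiet. If there is exactly one transmitter, the
slot is a \emph{success} and she leaves. If there are two or more, the slot
is a \emph{collision}. Nobody leaves after a collision or an idle slot.

\smallskip\noindent\textbf{Transmission protocols.}
A protocol gives the probability with which a pending player transmits, as a
function of the slot and of her own past actions. Players randomize
independently. In a \emph{deadline protocol} with deadline
$t_0\in\{1,2,\ldots\}$, this probability is 1 for all $t\ge t_0$ and all
histories. Before $t_0$ it is unrestricted. A player with deadline 1 is
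called \emph{persistent}.

\smallskip\noindent\textbf{Individual utility.}
The \emph{latency} of a player is the slot in which she succeeds, or $\infty$
if she never does. Given the protocols of the others, she prefers one
protocol to another if it gives her a smaller expected latency.

\section{The protocol prevents persistence}

Fix $n\ge3$, $c>1$ and $0<p<1$. One player is called Alice, and $T$ denotes
her latency. Her $n-1$ \emph{opponents} follow ${\cal P}(c,p)$. As
in~\cite{SAGT}, we call the slots $s_0,s_1,\ldots$ \emph{non-trivial}. The
other slots are \emph{trivial}. Every gap $\lfloor2c^j\rfloor$ is at least 2,
so a non-trivial slot is always followed by a trivial one. Since
$y\le\lfloor 2y\rfloor\le 2y$ for $y\ge1$, we have
\begin{equation}\label{eq:s}
c^k\;\le\; s_k\;\le\;\frac{2\,(c^{k+1}-1)}{c-1}.
\end{equation}
Both parts of the analysis compare a success probability with the threshold
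\[
\theta=1-\frac1c .
\]

\subsection{Expected latency for a player with a deadline}

\begin{theorem}\label{thm:deadline}
If $(1-p)^{n-1}<\theta$ and Alice follows any deadline protocol, then
$\mathbb{E}[T]=\infty$.
\end{theorem}

\begin{proof}
Let $t_0$ be her deadline and put $\gamma=1-(1-p)^{n-1}$, so that
$c\gamma>1$. Let each opponent toss in advance one coin for every non-trivial
slot, with heads probability $p$. If still pending, he transmits in that slot
exactly when the coin shows heads. (Coins that continue after a player has
left are also used in~\cite{ESA}.) For $k>t_0$, let ${\cal E}_k$ be the event
that
\begin{itemize}
\item[(a)] all opponents have heads in each of $s_0,\ldots,s_{t_0-1}$, and
\item[(b)] at least one opponent has heads in each of
$s_{t_0},\ldots,s_{k-1}$.
\end{itemize}
The coins are independent, so
$\Pr({\cal E}_k)=p^{(n-1)t_0}\gamma^{k-t_0}$.

On ${\cal E}_k$, every slot before $s_k$ is a collision. Indeed, assume
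inductively that nobody has left yet. In a trivial slot, or a slot listed in
(a), all $n-1\ge2$ opponents transmit. In a slot listed in (b), some opponent
transmits, and so does Alice because $s_{t_0}\ge t_0$. Thus $T\ge s_k\ge c^k$
on ${\cal E}_k$, and Markov's inequality gives
\[
\mathbb{E}[T]\;\ge\; c^k\Pr({\cal E}_k)\;\ge\;p^{(n-1)t_0}\,(c\gamma)^k .
\]
The right-hand side tends to infinity with $k$. \qed
\end{proof}

\subsection{Expected latency when every player follows ${\cal P}(c,p)$}

Let $q_r=rp(1-p)^{r-1}$. This is the probability that exactly one of $r$
pending players transmits in a non-trivial slot.

\begin{theorem}\label{thm:follow}
If $q_r>\theta$ for $r=2,\ldots,n$ and Alice also follows ${\cal P}(c,p)$,
then
\[
\mathbb{E}[T]\;\le\;1+\frac{2}{c-1}
\left(\prod_{r=2}^{n}\frac{q_r}{q_r-\theta}-1\right).
\]
\end{theorem}

\begin{proof}
While $r\ge2$ players are pending, every trivial slot is a collision, and
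every non-trivial slot is a success with probability $q_r$, whatever happened
earlier. Let $G_r$ count the non-trivial slots that begin with exactly $r$
pending players. Then $G_n,\ldots,G_2$ are independent geometric variables
with parameters $q_n,\ldots,q_2$. The hypothesis says that $c(1-q_r)<1$, so
\begin{equation}\label{eq:g}
\mathbb{E}\bigl[c^{G_r}\bigr]=\sum_{g\ge1}c^g\,q_r(1-q_r)^{g-1}
=\frac{c\,q_r}{1-c(1-q_r)}=\frac{q_r}{q_r-\theta}.
\end{equation}

Put $K=G_n+\cdots+G_2$. After the $K$-th non-trivial slot, which is
$s_{K-1}$, only one player is pending. The next slot is trivial, so that
player succeeds in it. By~(\ref{eq:s}),
\[
T\;\le\;1+s_{K-1}\;\le\;1+\frac{2}{c-1}
\bigl(c^{G_n}\cdots c^{G_2}-1\bigr).
\]
Take expectations, using independence and~(\ref{eq:g}). \qed
\end{proof}

\subsection{Feasibility}

It remains to check that the two hypotheses hold together.

\begin{proof}[of Theorem~\ref{thm:main}]
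For $n=3$, $c=1.1$ and $p=3/4$ we have
\[
(1-p)^2=\frac1{16}\quad<\quad\theta=\frac1{11}\quad<\quad
q_3=\frac9{64}\quad<\quad q_2=\frac38 .
\]
By Theorem~\ref{thm:deadline}, every deadline protocol gives Alice infinite
expected latency. By Theorem~\ref{thm:follow}, following
${\cal P}(1.1,0.75)$ gives her
\[
\mathbb{E}[T]\;\le\;1+20\left(\frac{99}{35}\cdot\frac{33}{25}-1\right)
=\frac{9743}{175}\;<\;56,
\]
as claimed. \qed
\end{proof}

\begin{remark}
The shorter argument loses nothing in the range of parameters. For $n=3$, our
two hypotheses read $c>1/(1-(1-p)^2)$ and $c<\min\{1/(1-q_2),1/(1-q_3)\}$.
These are the conditions of Theorems~2 and~3 of~\cite{SAGT}, without the
additional upper bounds $2$ and $1/(1-p)$ on $c$ imposed there.
\end{remark}

The same check can be made for more players. For $n=3$, the protocol below is
that of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:n}
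Let $n\ge3$ and $c_n=1+4^{3-n}/10$, and let Alice's $n-1$ opponents follow
${\cal P}(c_n,0.75)$. Her expected latency is finite if she follows
${\cal P}(c_n,0.75)$, and infinite if she follows any deadline protocol.
\end{corollary}

\begin{proof}
Here $\theta=6.4\cdot4^{-n}/c_n$ with $1<c_n\le1.1$, and $q_r=3r\cdot4^{-r}$
decreases in $r$. Hence, for $2\le r\le n$,
\[
(1-p)^{n-1}=4\cdot4^{-n}\;<\;\theta\;<\;9\cdot4^{-n}\;\le\;q_n\;\le\;q_r ,
\]
and Theorems~\ref{thm:deadline} and~\ref{thm:follow} apply. \qed
\end{proof}

This protocol is slow for large $n$, since the first success alone takes at
least $1/q_n=4^n/(3n)$ slots in expectation. It also needs a time counter, so
it does not answer the question of~\cite{SAGT} on preventing persistence with
finite memory.

\end{document}
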